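\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{prob}{Problem}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\one}{\mathbf{1}}

\title{From Concentrated to Pure Differential Privacy\\ for Every Mechanism}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Gaussian noise provides zero-concentrated differential privacy (zCDP), but not pure differential privacy. The bounded Gaussian mechanism closes this gap for one mechanism, at the price of changing its output distribution. We close it for every mechanism, with almost no change in the output. For $\rho,\epsilon\le1$, any $\rho$-zCDP algorithm on $n$ samples can be simulated, to within any fixed total variation distance, by a purely $\epsilon$-differentially private algorithm on $O((\rho n^2+n\ln(2n))/\epsilon)$ samples. The data universe, the output space and the task are arbitrary, and the term $\rho n^2/\epsilon$ is optimal. A quadratic conversion was previously known for linear queries. We also purify mechanisms without additional data, and we convert approximately private algorithms with a finite output space $\Y$ using $O(n\ln|\Y|/\epsilon)$ samples. The constructions are explicit but take exponential time.
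\end{abstract}

\section*{Introduction}

Algorithms that learn from personal records are increasingly expected to carry a formal privacy guarantee, and differential privacy~\cite{DMNS} is the usual choice. Its original form, pure $\epsilon$-differential privacy ($\epsilon$-DP), bounds the privacy loss of every possible output. Many algorithms are instead built from Gaussian noise. These satisfy $\rho$-zCDP~\cite{DR,BS}, under which the privacy loss is subgaussian but may be unbounded. The weaker guarantee can be much cheaper: estimating $m$ marginals takes about $\sqrt m$ samples under zCDP and about $m$ under pure privacy. It is natural to ask how large this advantage can be, and whether a zCDP algorithm can always be turned into a pure one that behaves in the same way.

Boundedness is one known route from Gaussian noise to pure privacy. Following~\cite{Holohan,Liu}, Chen and Hale~\cite{CH} restrict the Gaussian density to a box $[\mathbf a,\mathbf b]$. For a query of $\ell_2$-sensitivity $\Delta Q$, they obtain $\epsilon$-DP with $\sigma^2$ of order $\|\mathbf b-\mathbf a\|_2\,\Delta Q/\epsilon$. A related effect for noisy selection appears in~\cite{LPB}. The dimension does not enter the formula of~\cite{CH}. It says that $\epsilon$ is roughly the geometric mean of two divergences: $(\Delta Q/\sigma)^2$ between adjacent databases, and $(\|\mathbf b-\mathbf a\|_2/\sigma)^2$ across the whole domain. However, it concerns a single mechanism, and the restriction alters the output. In high dimension, no mechanism that sees only the query answer can avoid a severe loss of accuracy (Proposition~\ref{prop:answer}).

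In this paper we prove a geometric-mean law for all mechanisms, while nearly preserving their output distributions. The bounded domain is replaced by a bound $B$ on the R\'enyi divergence from the output to a fixed distribution. Every $\rho$-zCDP mechanism on $n$ rows has $B\le2\rho n^2$, and every mechanism with finite output space $\Y$ has $B\le\ln|\Y|$. For a fixed total variation error and $n\ge2$, our results are as follows.
\begin{enumerate}
\item For $\rho,\epsilon\le1$, every $\rho$-zCDP mechanism on $n$ samples has an $\epsilon$-DP simulation on $O((\rho n^2+n\ln n)/\epsilon)$ samples (Theorem~\ref{thm:main}). Thus zCDP saves at most a square root in sample complexity over pure privacy, on every statistical task. The bound is optimal when $\rho n\ge\ln n$.
\item With no additional data, every $\rho$-zCDP mechanism is close, on every database, to an $\epsilon$-DP mechanism with $\epsilon=O(\sqrt{\rho B}+(\rho B\ln n)^{1/3})$ for $B\ge1$ (Theorem~\ref{thm:same}). Neither term can be dropped. In particular, the ordinary Gaussian mechanism for any query of bounded range can be purified at a variance that does not depend on the dimension.
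\item For $B\ge1\ge\epsilon$, a $(1,\delta)$-DP mechanism with $\delta\ll1/n$ has an $\epsilon$-DP simulation on $O(nB/\epsilon)$ samples (Theorem~\ref{thm:bounded}).
\end{enumerate}

The closest earlier result is due to Bun and Steinke~\cite[Theorem 1.11 and Section 7]{BS}. They give a quadratic conversion from zCDP to pure privacy for the release of linear queries, with a constant-factor loss in accuracy. To our knowledge, no such conversion was known for general tasks. Lin, Wang, Ma and Wang~\cite{LWMW} purify approximate privacy by post-processing, at a cost that grows with the dimension or log-size of the output space. For finite $\Y$, Bun et al.~\cite{Stable} turn an approximately private algorithm into a replicable one with near-quadratic overhead. Private selection among repeated runs, as in~\cite{GKM}, then gives pure privacy with $\widetilde O(n^2\ln|\Y|/\epsilon)$ samples. For PAC learning, qualitative equivalences between pure privacy and R\'enyi stability are proved in~\cite{MSS}.

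Our proofs draw on several known ideas. Making a log-density Lipschitz in the database and then normalizing goes back to Borgs, Chayes, Smith and Zadik~\cite{BCSZ}. Fitzsimons~\cite{Fitz} uses such an envelope, taken over all databases, to purify private multiplicative weights at a cost that depends on the data universe. We avoid that dependence by looking only at deletions of rows. Such deletion-based constructions are used for real-valued statistics in~\cite{CD,LRSS}, and for approximate user-level privacy in~\cite{GKKMMZ}. The main new step is a form of amplification by subsampling. The standard bound~\cite{KLNRS,BBG} needs about $e^{\epsilon_0}$ times more data to reduce a large parameter $\epsilon_0$ to a constant. We show that $O(\epsilon_0)$ times more suffices if the mechanism is also approximately private and its subsampled version may be modified slightly.

\textbf{Notation.} We write $[n]=\{1,\dots,n\}$ and $u_+=\max\{u,0\}$. Total variation distance is denoted by $\TV$, and $\one$ denotes an indicator.

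\section{Preliminaries and Problem Statement}

This section fixes the privacy definitions and states the two problems that we solve.

\subsection{Differential Privacy Background}

Rows lie in an arbitrary nonempty measurable space $S$, and outputs lie in a standard Borel space $\Y$. A \emph{mechanism} on $S^n$ is a Markov kernel $M$ from $S^n$ to $\Y$. We write $M(x)$ for its output distribution on the database $x$, and $M(P^n)$ for its output distribution when the rows are drawn independently from $P$. Two databases are \emph{adjacent} if they differ in at most one row.

\begin{defi}[Differential Privacy]
A mechanism $M$ is $(\epsilon,\delta)$-DP if $M(x)(E)\le e^\epsilon M(x')(E)+\delta$ for all adjacent $x,x'$ and all measurable $E$. It is $\epsilon$-DP if this holds with $\delta=0$.
\end{defi}

For densities $p,q$ and $\alpha>1$, the R\'enyi divergence is $D_\alpha(p\|q)=\frac1{\alpha-1}\ln\int p^\alpha q^{1-\alpha}$.

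\begin{defi}[Concentrated Privacy]
For $\rho>0$, a mechanism $M$ is $\rho$-zCDP if $D_\alpha(M(x)\|M(x'))\le\alpha\rho$ for all $\alpha>1$ and all adjacent $x,x'$.
\end{defi}

\begin{thm}[{Group Privacy \cite[Proposition 1.9]{BS}}]\label{thm:group}
If $M$ is $\rho$-zCDP and $x,x'$ differ in at most $j$ rows, then $D_\alpha(M(x)\|M(x'))\le\alpha\rho j^2$ for all $\alpha>1$.
\end{thm}

\begin{defi}[Bounded Mechanism]
A mechanism $M$ is \emph{$B$-bounded} if there is a probability measure $\nu$ on $\Y$ such that $D_2(M(x)\|\nu)\le B$ for all $x$.
\end{defi}

If $\Y$ is finite, the uniform measure gives $B=\ln|\Y|$. If $M$ is $\rho$-zCDP, then $\nu=M(x_0)$ for any fixed $x_0$ gives $B=2\rho n^2$. Thus every mechanism that we purify is bounded. We fix its measure $\nu$ and jointly measurable densities $p_x=dM(x)/d\nu$. Integrals over $\Y$ are with respect to $\nu$.

Applying Markov's inequality to $(p_x/p_{x'})^{\alpha-1}$ in Theorem~\ref{thm:group} and optimizing $\alpha$ gives the standard tail bound
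\begin{equation}\label{eq:tail}
\PP_{y\sim M(x)}\Big[p_x(y)>e^{\rho j^2+2j\sqrt{\rho t}}\,p_{x'}(y)\Big]\le e^{-t}\qquad(t>0).
\end{equation}
In particular, $\rho$-zCDP implies $(\rho+2\sqrt{\rho t},e^{-t})$-DP.

\subsection{Problem Statement}

Fix $\beta\in(0,1/2]$. Two mechanisms $M,A$ on the same space are \emph{$\beta$-close} if $\TV(M(x),A(x))\le\beta$ for all $x$. A mechanism $A$ on $S^N$ \emph{$\beta$-simulates} a mechanism $M$ on $S^n$ if $\TV(A(P^N),M(P^n))\le\beta$ for every distribution $P$ on $S$.

\begin{prob}[Purification on the same database]\label{prob:same}
Given a mechanism $M$ on $S^n$, construct an $\epsilon$-DP mechanism that is $\beta$-close to $M$, with $\epsilon$ as small as possible.
\end{prob}

\begin{prob}[Purification with a larger sample]\label{prob:large}
Given a mechanism $M$ on $S^n$ and $\epsilon>0$, construct an $\epsilon$-DP mechanism on $S^N$ that $\beta$-simulates $M$, with $N$ as small as possible.
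\end{prob}

In both problems $\beta$ affects only accuracy. The new mechanism must be $\epsilon$-DP on all databases, with no failure probability. Sections~\ref{sec:same} and~\ref{sec:large} treat the two problems in turn. Throughout, we use the abbreviations
\begin{equation}\label{eq:const}
\eta=\frac\beta8,\qquad \ell=\ln\frac{2n}{\eta},\qquad H=B+2\ln\frac1\eta,\qquad \lambda_0=\sqrt{\rho H}+(4\rho H\ell)^{1/3}.
\end{equation}

\section{Purification on the Same Database}\label{sec:same}

We build a pure mechanism from functions that describe the output when some rows are ignored.

\begin{defi}[Filtered Mechanism]\label{def:filter}
A \emph{deletion family} on $S^n$ consists of functions $w_{x,J}:\Y\to[0,\infty)$ for $x\in S^n$ and $J\subseteq[n]$, jointly measurable in $(x,y)$, such that $w_{x,J}$ does not depend on the rows of $x$ indexed by $J$. For $\lambda>0$, the \emph{filtered mechanism} of $(w,\lambda)$ samples, on input $x$, from the density proportional to
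\[
g_x(y)=\max_{J\subseteq[n]}\ \min_{J\subseteq K\subseteq[n]}\ e^{\lambda(|K|-2|J|)}\,w_{x,K}(y).
\]
\end{defi}

\subsection{Preliminary Results}

The filtered mechanism is private by construction. Its accuracy is controlled by the two envelopes
\[
\underline w_x=\min_K e^{\lambda|K|}w_{x,K},\qquad \overline w_x=\max_K e^{-\lambda|K|}w_{x,K}.
\]

\begin{lem}\label{lem:filter}
Suppose that for every $x$ there is a probability density $f_x$ with
\[
\int(f_x-\underline w_x)_+\le\beta\qquad\text{and}\qquad\int(\overline w_x-f_x)_+\le\beta.
\]
Then the filtered mechanism is well defined and $4\lambda$-DP, and its output on $x$ is within total variation distance $\beta$ of $f_x$.
\end{lem}
\begin{proof}
See Appendix~\ref{app:filter}.
\end{proof}

To use this lemma we need a family that rarely exceeds $p_x$ and does not shrink too quickly as rows are deleted.

\begin{defi}[Profile]\label{def:profile}
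For $a>0$ and $c\ge0$, a mechanism $M$ has \emph{profile $(a,c)$} if there is a deletion family $v$ such that, for every $x$,
\begin{gather}
\int\Big(\max_J v_{x,J}-p_x\Big)_+\le2\eta,\label{eq:U}\\
\PP_{y\sim M(x)}\Big[v_{x,J}(y)\ge e^{-a|J|-c|J|(|J|-1)}p_x(y)\ \text{ for all }J\Big]\ge1-2\eta.\label{eq:L}
\end{gather}
\end{defi}

\begin{lem}\label{lem:profile}
Let $M$ be a mechanism on $S^n$.
\begin{enumerate}
\item[(i)] If $M$ is $B$-bounded, it has profile $(H,0)$.
\item[(ii)] If $M$ is $\rho$-zCDP, it has profile $(2\rho+2\ell,\,2\rho)$.
\item[(iii)] If $M$ is both $B$-bounded and $\rho$-zCDP, it has profile $(2\lambda_0,0)$.
\end{enumerate}
\end{lem}
\begin{proof}
See Appendix~\ref{app:profile}.
\end{proof}

The size of $S$ does not appear because there are only $\binom nj$ ways to delete $j$ rows, however many ways there are to replace them.

\subsection{Main Result on the Same Database}

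\begin{thm}\label{thm:same}
Every $B$-bounded, $\rho$-zCDP mechanism on $S^n$ is $\beta$-close to an $\epsilon$-DP mechanism with
\begin{equation}\label{eq:same}
\epsilon=4\sqrt{\rho H}+4(4\rho H\ell)^{1/3}.
\end{equation}
In particular, every $\rho$-zCDP mechanism is $\beta$-close to an $O(\rho n+\ln(n/\beta))$-DP mechanism.
\end{thm}
\begin{proof}
Take $v$ from Lemma~\ref{lem:profile}(iii), and put $\lambda=\lambda_0$ and $w_{x,J}=e^{\lambda_0|J|}v_{x,J}$. Then $\overline w_x=\max_Jv_{x,J}$, and $\underline w_x\ge p_x$ on the event in~\eqref{eq:L}. Hence Lemma~\ref{lem:filter} applies with $f_x=p_x$. For the last claim take $B=2\rho n^2$. Then $\sqrt{\rho H}=O(\rho n+\ell)$, and $(\rho H\ell)^{1/3}\le\sqrt{\rho H}+\ell$.
\end{proof}

\subsection{Calculating \texorpdfstring{$\sigma$}{sigma} for Gaussian Noise}

\begin{cor}\label{cor:gauss}
Let $Q:S^n\to\R^m$ have $\ell_2$-sensitivity $\Delta Q>0$ and take values in a ball of radius $R$. Given $\epsilon>0$, put $\kappa=\max\{8/\epsilon,\ 46\sqrt\ell/\epsilon^{3/2}\}$. If
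\[
\sigma^2\ge\max\big\{\kappa R\,\Delta Q,\ \ 2\kappa^2(\Delta Q)^2\ln(8/\beta)\big\},
\]
then some $\epsilon$-DP mechanism is $\beta$-close to $x\mapsto\mathcal N(Q(x),\sigma^2I)$.
\end{cor}
\begin{proof}
The Gaussian mechanism has $\rho=(\Delta Q)^2/(2\sigma^2)$. Taking $\nu$ to be the Gaussian centered at the center of the ball gives $B=R^2/\sigma^2$. Hence
\[
\rho H=\frac{R^2(\Delta Q)^2}{2\sigma^4}+\frac{(\Delta Q)^2\ln(8/\beta)}{\sigma^2}\le\kappa^{-2},
\]
and each term of~\eqref{eq:same} is at most $\epsilon/2$.
\end{proof}

The term $\kappa R\,\Delta Q$ has the form found in~\cite{CH}, with an extra factor of order $1+\sqrt{\ell/\epsilon}$. In return, the output can be coupled to equal $Q(x)$ plus untruncated Gaussian noise with probability $1-\beta$, for every $m$. Post-processing preserves both privacy and closeness, so any map into a valid domain may be applied afterwards.

\section{Purification with a Larger Sample}\label{sec:large}

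For constant $\rho$, Theorem~\ref{thm:same} gives $\epsilon$ of order $n$. We now reduce it by using $k$ times as many rows.

\begin{defi}[Subsampled Mechanism]
Let $N=kn$ for a positive integer $k$, and split $[N]$ into $n$ blocks of size $k$. Let $I=(I_1,\dots,I_n)$ contain one independent uniform index from each block. The \emph{subsampled mechanism} $M_k$ maps $X\in S^N$ to a draw from $M(X_I)$, where $X_I=(X_{I_1},\dots,X_{I_n})$. Its density is $f_X=\E_I\,p_{X_I}$.
\end{defi}

Since $M_k(P^N)=M(P^n)$, any mechanism that is $\beta$-close to $M_k$ also $\beta$-simulates $M$.

\subsection{Preliminary Results}

Fix $X\in S^N$, draw $I$, and then draw $y\sim M(X_I)$. For distinct $i,i'\in[N]$ define
\[
\pi_i(y)=\PP[i\in I\mid y],\qquad \pi_{ii'}(y)=\PP[i,i'\in I\mid y],\qquad F(y)=\Big(\sum_{i\ne i'}\pi_{ii'}(y)^2\Big)^{1/2},
\]
where the sum is over ordered pairs. The next lemma says that the output reveals little about which rows were used. Put
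\[
\tau=\exp\big(4\rho+4\sqrt{\rho\ln(1/\eta)}\big).
\]

\begin{lem}\label{lem:inclusion}
\begin{enumerate}
\item[(i)] If $M$ is $(\epsilon_1,\delta)$-DP, then $\PP[\pi_i(y)>2e^{\epsilon_1}/k\text{ for some }i\in I]\le2n\delta$.
\item[(ii)] If $M$ is $\rho$-zCDP, then $\PP[F(y)>\tau n/k]\le\eta$.
\end{enumerate}
\end{lem}
\begin{proof}
See Appendix~\ref{app:inclusion}.
\end{proof}

Suppose for the moment that $c=0$. Deleting a row lowers the log-density by at most $a$ if that row was used, and has no effect otherwise. By Jensen's inequality, the logarithm of the mixture drops by at most $a$ times the posterior probability that the row was used. This is $O(a/k)$ even when $a$ is large, which leads to the following lemma.

\begin{lem}[Linear Amplification]\label{lem:amplify}
Let $M$ have profile $(a,c)$ and be $(\epsilon_1,\delta)$-DP with $\delta\le e^{-\ell}=\beta/(16n)$. If $c>0$, assume also that $M$ is $\rho$-zCDP. Then $M_k$ is $\beta$-close to an $\epsilon$-DP mechanism with
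\[
\epsilon=\frac{16\,a\,e^{\epsilon_1}+8\,c\,n\,\tau}{k},
\]
where the second term is omitted if $c=0$.
\end{lem}
\begin{proof}
See Appendix~\ref{app:amplify}.
\end{proof}

\subsection{Main Results}

Our main theorem assumes nothing about $M$ beyond concentrated privacy.

\begin{thm}\label{thm:main}
There is an absolute constant $C$ with the following property. Let $M$ be a $\rho$-zCDP mechanism on $S^n$ with $\rho\le1$, let $\epsilon>0$, and let $k$ be an integer with
\begin{equation}\label{eq:main}
k\ge\frac C\epsilon\,e^{4\sqrt{\rho\ln(1/\beta)}}\Big(\rho n+\ln\frac n\beta\Big).
\end{equation}
Then there is an $\epsilon$-DP mechanism on $S^{kn}$ that is $\beta$-close to $M_k$ and therefore $\beta$-simulates $M$.
\end{thm}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

A smaller value of $B$ lowers the cost. It also allows us to start from approximate privacy.

\begin{thm}\label{thm:bounded}
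Let $M$ be a $B$-bounded mechanism on $S^n$ and let $\epsilon>0$. The conclusion of Theorem~\ref{thm:main} holds in each of the following cases:
\begin{enumerate}
\item[(i)] $M$ is $\rho$-zCDP and $k\ge32\,e^{\rho+2\sqrt{\rho\ell}}\,\lambda_0/\epsilon$;
\item[(ii)] $M$ is $(\epsilon_1,\delta)$-DP with $\delta\le\beta/(16n)$, and $k\ge16\,e^{\epsilon_1}H/\epsilon$.
\end{enumerate}
\end{thm}
\begin{proof}
For (i), apply Lemma~\ref{lem:amplify} with Lemma~\ref{lem:profile}(iii) and $\epsilon_1=\rho+2\sqrt{\rho\ell}$, which is allowed by~\eqref{eq:tail}. For (ii), apply it with Lemma~\ref{lem:profile}(i).
\end{proof}

\subsection{Calculating Sample Complexity}

A \emph{statistical task} specifies a class of distributions on $S$ and, for each of them, a measurable set of correct outputs. This covers estimation, testing, stochastic optimization, and proper or improper learning. Let $n_{\rm pure}(\epsilon,q)$ and $n_{\rm zCDP}(q)$ be the least positive sample sizes at which an $\epsilon$-DP mechanism and a $\frac12$-zCDP mechanism, respectively, can be correct with probability at least $q$ on every distribution in the class.

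\begin{cor}
For every statistical task, every $\epsilon\le1$ and every $q\in(\beta,1)$,
\[
n_{\rm zCDP}(q)\le n_{\rm pure}(1,q)\qquad\text{and}\qquad n_{\rm pure}(\epsilon,q-\beta)\le\frac{C_\beta}{\epsilon}\,n_{\rm zCDP}(q)^2,
\]
where $C_\beta$ depends only on $\beta$.
\end{cor}
\begin{proof}
Every $1$-DP mechanism is $\frac12$-zCDP~\cite[Proposition 1.4]{BS}. The second inequality is Theorem~\ref{thm:main} with $\rho=\frac12$.
\end{proof}

Thus any sample lower bound for pure privacy, however it is proved, yields a lower bound of the order of its square root for concentrated privacy.

\section{Lower Bounds and Comparisons}

This section examines how far the preceding bounds can be improved. The first result is a packing argument in the style of~\cite{HT,BS}.

\begin{thm}\label{thm:lower}
Let $\beta=1/10$.
\begin{enumerate}
\item[(i)] Let $\rho\le1$ and $h\in[n]$ satisfy $B:=\rho h^2\ge400$. There is a $B$-bounded, $\rho$-zCDP Gaussian mechanism on $n$ rows such that every $\epsilon$-DP $\beta$-simulation of it has $N\ge n\sqrt{\rho B}/(40\epsilon)$. For $h=n$, this is $\rho n^2/(40\epsilon)$.
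\item[(ii)] Let $\delta\in(0,1/n)$, let $h:=\lceil20+2\ln(2/\delta)\rceil\le n$, and let $m\ge6$. There is a $(1,\delta)$-DP mechanism on $n$ rows with $m+1$ outputs such that every $\epsilon$-DP $\beta$-simulation of it has $N\ge n\ln(m/5)/(4\epsilon h)$.
\end{enumerate}
\end{thm}
\begin{proof}
See Appendix~\ref{app:lower}.
\end{proof}

Table~\ref{tab} compares the upper and lower bounds.

\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{|l|c|c|c|}
\hline
Given mechanism & Earlier work & This paper & Lower bound\\
\hline\hline
$\rho$-zCDP & linear queries~\cite{BS} & $O(\rho n^2/\epsilon)$ & $\Omega(\rho n^2/\epsilon)$\\
\hline
$\rho$-zCDP, $B$-bounded & -- & $O(n\sqrt{\rho B}/\epsilon)$ & $\Omega(n\sqrt{\rho B}/\epsilon)$\\
\hline
$(1,\delta)$-DP, finite $\Y$ & $\widetilde O(n^2\ln|\Y|/\epsilon)$~\cite{Stable,GKM} & $O(n\ln|\Y|/\epsilon)$ & $\Omega\big(\frac{n\ln|\Y|}{\epsilon\ln(1/\delta)}\big)$\\
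\hline
\end{tabular}
\caption{Samples needed for $\epsilon$-DP, with $\beta=1/10$ and $\epsilon\le1$. The first row assumes $(\ln n)/n\le\rho\le1$, the second $(\ln n)^2/B\le\rho\le1/\ln n$, and the third $\delta\le\beta/(16n)$. The lower bounds hold for the mechanisms and parameter ranges of Theorem~\ref{thm:lower}.}
\label{tab}
\end{table}

Taking $N=n$ in Theorem~\ref{thm:lower}(i) shows that the first term of~\eqref{eq:same} is necessary. The next proposition addresses the second term of~\eqref{eq:same} and the exponential factor in~\eqref{eq:main}.

\begin{prop}\label{prop:factors}
\begin{enumerate}
\item[(i)] For every $n\ge2$, there is a $(\ln2)$-bounded, $(10/\ln n)$-zCDP mechanism on $\{0,1\}^n$ that is not $\frac1{10}$-close to any $1$-DP mechanism.
\item[(ii)] Let $M(x)=\mathcal N(x,1/(2\rho))$ for a single bit $x$, and let $z_\beta$ be the upper $\beta$-quantile of $\mathcal N(0,1)$. For $\epsilon\le1$, every $\epsilon$-DP $\beta$-simulation of $M$ has $\max\{1,2\epsilon N\}\ge\frac17\exp(\sqrt{2\rho}\,z_\beta-\rho)$.
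\end{enumerate}
\end{prop}
\begin{proof}
See Appendix~\ref{app:factors}.
\end{proof}

In part (i), the first term of~\eqref{eq:same} tends to zero while the second stays bounded, so the second term has the correct order for this example. In part (ii), $z_\beta\sim\sqrt{2\ln(1/\beta)}$ as $\beta\to0$, so a factor exponential in $\sqrt{\rho\ln(1/\beta)}$ is unavoidable.

Finally, we compare Corollary~\ref{cor:gauss} with mechanisms that see only the answer $Q(x)$. These include the bounded Gaussian and bounded Laplace mechanisms and all additive noise mechanisms.

\begin{prop}\label{prop:answer}
Let $S$ be the unit ball of $\R^m$ and $Q(x)=\sum_ix_i$, where $n\ge2$ and $m\ge2n^2(\epsilon n+3)$. Let $A$ be an $\epsilon$-DP mechanism with outputs in $\R^m$ whose output distribution depends only on $Q(x)$. Then there is a database $x$ with $\|Q(x)\|_2=n-1$ and
\[
\PP_{y\sim A(x)}\big[\langle y,Q(x)\rangle\le0\big]\ge\frac{0.9}{1+e^\epsilon}.
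\]
\end{prop}
\begin{proof}
See Appendix~\ref{app:answer}.
\end{proof}

For $\epsilon=1$, such a mechanism errs by at least $n-1$ in the direction of the true answer with probability at least $0.24$. The mechanism of Corollary~\ref{cor:gauss} errs by $O(n^{1/2}(\ln n)^{1/4})$ in that direction with probability $0.99$. Access to the rows is therefore essential. For sums, dimension-free directional error can also be obtained from local randomizers~\cite{DJW}, whereas Corollary~\ref{cor:gauss} applies to every query.

\section{Conclusion}

We showed that every concentrated private mechanism can be simulated under pure differential privacy with quadratically more samples, and that this cost is optimal. A refined bound extends the calibration of the bounded Gaussian mechanism to arbitrary mechanisms, with a R\'enyi divergence in place of the size of the domain. Two questions remain open. First, the filtered mechanism evaluates exponentially many densities, and we do not know which mechanisms can be purified in polynomial time. Second, our upper and lower bounds do not match in general when $\sqrt{\rho B}\ll\ln n$.

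\appendix

\section{Proof of Lemma~\ref{lem:filter}}\label{app:filter}

Choosing $J=\emptyset$ in the definition of $g_x$ gives $g_x\ge\underline w_x$. Choosing $K=J$ gives $g_x\le\overline w_x$. Hence $Z_x=\int g_x$ lies in $[1-\beta,1+\beta]$, and the mechanism is well defined. If $Z_x\le1$, then
\[
\TV(f_x,g_x/Z_x)=\int(f_x-g_x/Z_x)_+\le\int(f_x-\underline w_x)_+\le\beta.
\]
If $Z_x>1$, the same distance equals $\int(g_x/Z_x-f_x)_+\le\int(\overline w_x-f_x)_+\le\beta$.

For privacy, fix $y$ and put $u_x(J)=\min_{K\supseteq J}e^{\lambda|K|}w_{x,K}(y)$, so that $g_x(y)=\max_Je^{-2\lambda|J|}u_x(J)$. Let $x,x'$ differ only in row $i$, and for any $J$ let $J'=J\cup\{i\}$. The function $u_x$ is nondecreasing in $J$. Moreover $u_x(J')=u_{x'}(J')$, because every $K\supseteq J'$ contains $i$. Therefore
\[
e^{-2\lambda|J|}u_x(J)\le e^{2\lambda}\,e^{-2\lambda|J'|}u_{x'}(J')\le e^{2\lambda}g_{x'}(y).
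\]
Maximizing over $J$ gives $g_x\le e^{2\lambda}g_{x'}$ everywhere. Exchanging $x,x'$ and integrating gives $Z_{x'}\le e^{2\lambda}Z_x$. Thus $g_x/Z_x\le e^{4\lambda}g_{x'}/Z_{x'}$. \qed

\section{Proof of Lemma~\ref{lem:profile}}\label{app:profile}

Fix an element of $S$, and let $x^J$ be the database obtained by overwriting the rows in $J$ with it. Then $x^J$ does not depend on those rows, and it differs from $x$ in at most $|J|$ rows. We record three facts. First,
\begin{equation}\label{eq:sum}
\sum_{J\ne\emptyset}e^{-\ell|J|}=\Big(1+\frac\eta{2n}\Big)^n-1\le\eta.
\end{equation}
Second, put $\psi(j)=\rho j^2+2j\sqrt{\rho j\ell}$. If $M$ is $\rho$-zCDP and $|J|=j\ge1$, then~\eqref{eq:tail} with $t=j\ell$ gives
\begin{equation}\label{eq:two}
\PP_{M(x)}\big[p_x>e^{\psi(j)}p_{x^J}\big]\le e^{-\ell j},\qquad
\PP_{M(x^J)}\big[p_{x^J}>e^{\psi(j)}p_x\big]\le e^{-\ell j}.
\end{equation}
Third, if $M$ is $B$-bounded, then $\E_{y\sim M(x)}p_x(y)=\int p_x^2\le e^B$. Since $\eta e^H=e^B/\eta$, Markov's inequality gives
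\begin{equation}\label{eq:cap}
\PP_{M(x)}\big[\eta\ge e^{-H}p_x\big]\ge1-\eta.
\end{equation}

\emph{Part (i).} Let $v_{x,\emptyset}=p_x$, and let $v_{x,J}=\eta$ for $J\ne\emptyset$. Then~\eqref{eq:U} holds because $\nu$ is a probability measure, and~\eqref{eq:L} follows from~\eqref{eq:cap}.

\emph{Part (ii).} Let $v_{x,J}=e^{-\ell|J|}p_{x^J}$. We have $\max_Jv_{x,J}\le p_x+\sum_{J\ne\emptyset}v_{x,J}$, so~\eqref{eq:U} follows from~\eqref{eq:sum}. By~\eqref{eq:sum} and~\eqref{eq:two}, with probability at least $1-\eta$ we have $v_{x,J}\ge e^{-\ell|J|-\psi(|J|)}p_x$ for all $J$. The inequality $2j\sqrt{\rho j\ell}\le\rho j^2+j\ell$ gives
\[
\ell j+\psi(j)\le2\rho j^2+2\ell j=(2\rho+2\ell)j+2\rho j(j-1),
\]
which proves~\eqref{eq:L}.

\emph{Part (iii).} Call $J$ \emph{small} if $|J|<H/\lambda_0$. Let $v_{x,J}=e^{-\lambda_0|J|}p_{x^J}$ for small $J$, and let $v_{x,J}=\eta$ otherwise. For $1\le j<H/\lambda_0$,
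\[
\frac{\psi(j)}j\le\frac{\rho H}{\lambda_0}+\Big(\frac{4\rho H\ell}{\lambda_0}\Big)^{1/2}\le\sqrt{\rho H}+(4\rho H\ell)^{1/3}=\lambda_0,
\]
because $\lambda_0$ is at least each of its two summands. Thus~\eqref{eq:two} holds with $\lambda_0j$ in place of $\psi(j)$ for every small nonempty $J$. Pointwise,
\[
\max_Jv_{x,J}\le p_x+\eta+\sum_{J\ne\emptyset\text{ small}}p_{x^J}\,\one\big[p_{x^J}>e^{\lambda_0|J|}p_x\big].
\]
The sum has integral at most $\eta$ by~\eqref{eq:sum} and~\eqref{eq:two}, which proves~\eqref{eq:U}.

With probability at least $1-2\eta$ under $M(x)$, the event in~\eqref{eq:cap} holds and $p_{x^J}\ge e^{-\lambda_0|J|}p_x$ for all small $J$. In that case $v_{x,J}\ge e^{-2\lambda_0|J|}p_x$ for small $J$. For every other $J$ we have $v_{x,J}=\eta\ge e^{-H}p_x\ge e^{-\lambda_0|J|}p_x$. This proves~\eqref{eq:L}. \qed

\section{Proof of Lemma~\ref{lem:inclusion}}\label{app:inclusion}

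Write $f=f_X$. Let $f^i$ be the density of $y$ conditioned on $i\in I$. For $i,i'$ in different blocks, let $f^{ii'}$ be its density conditioned on $i,i'\in I$. By Bayes' rule, wherever $f>0$,
\[
\pi_i=\frac{f^i}{kf},\qquad \pi_{ii'}=\frac{f^{ii'}}{k^2f}.
\]
If $i\ne i'$ lie in the same block, then $\pi_{ii'}=0$. The conditioned index vectors can be generated by overwriting one or two entries of $I$, which changes at most one or two rows of $X_I$.

\emph{Part (i).} Averaging the privacy inequality over this coupling gives $\int_Ef^i\le e^{\epsilon_1}\int_Ef+\delta$ for every $E$. For $E_i=\{f^i>2e^{\epsilon_1}f\}$, the right side is at most $\frac12\int_{E_i}f^i+\delta$. Hence $\int_{E_i}f^i\le2\delta$, and the probability in question is at most
\[
\sum_{i\in[N]}\PP[i\in I,\ y\in E_i]=\sum_{i\in[N]}\frac1k\int_{E_i}f^i\le2n\delta.
\]

\emph{Part (ii).} Let $q\ge2$. The function $(u,v)\mapsto u^qv^{1-q}$ is jointly convex. The coupling and Theorem~\ref{thm:group} with $j=2$ therefore give
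\[
\int(f^{ii'})^qf^{1-q}\le e^{4\rho q(q-1)}.
\]
Taking norms with respect to the law of $y$, we obtain $\|\pi_{ii'}\|_q\le k^{-2}e^{4\rho(q-1)}$. Minkowski's inequality in $L^{q/2}$ gives
\[
\|F\|_q^2\le\sum_{i\ne i'}\|\pi_{ii'}\|_q^2\le N^2k^{-4}e^{8\rho(q-1)},\qquad\text{so}\qquad\|F\|_q\le\frac nk\,e^{4\rho(q-1)}.
\]
Choose $q=2+\sqrt{\ln(1/\eta)/(4\rho)}$. Then
\[
4\rho(q-1)+\frac{\ln(1/\eta)}q\le4\rho+4\sqrt{\rho\ln(1/\eta)}=\ln\tau.
\]
Markov's inequality now gives $\PP[F>\tau n/k]\le(e^{4\rho(q-1)}/\tau)^q\le\eta$. \qed

\section{Proof of Lemma~\ref{lem:amplify}}\label{app:amplify}

Let $v$ be the family from Definition~\ref{def:profile}. For $K\subseteq[N]$, let $J(I,K)=\{j\in[n]:I_j\in K\}$, and define
\[
w_{X,K}=\E_I\,v_{X_I,\,J(I,K)},\qquad \lambda=\frac{2\,(2ae^{\epsilon_1}+cn\tau)}k.
\]
For each $I$, the function $v_{X_I,J(I,K)}$ does not depend on the rows of $X$ in $K$. Thus $w$ is a deletion family on $S^N$. We verify the two hypotheses of Lemma~\ref{lem:filter} for a fixed $X$ and the density $f_X$. This proves the lemma, since $4\lambda$ is the claimed value of $\epsilon$.

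\emph{Upper envelope.} For every $K$ we have $w_{X,K}\le\E_I\max_Jv_{X_I,J}$. By convexity of $u\mapsto u_+$ and~\eqref{eq:U},
\[
\int(\overline w_X-f_X)_+\le\E_I\int\Big(\max_Jv_{X_I,J}-p_{X_I}\Big)_+\le2\eta.
\]

\emph{Lower envelope.} We work under the joint law of $(I,y)$. Let $G$ be the event that the inequalities in~\eqref{eq:L} hold for $(X_I,y)$ and that $\pi_i(y)\le2e^{\epsilon_1}/k$ for all $i\in I$. By~\eqref{eq:L} and Lemma~\ref{lem:inclusion}(i),
\[
\PP[G^c]\le2\eta+2n\delta\le3\eta.
\]
Put $\gamma(y)=\PP[G\mid y]$. Let $W=\{y:F(y)>\tau n/k\}$ if $c>0$, and let $W=\emptyset$ if $c=0$. By Lemma~\ref{lem:inclusion}(ii), $\PP[y\in W]\le\eta$.

Fix $y\notin W$ with $f_X(y)>0$ and $\gamma(y)\ge1/2$, and fix any $K\subseteq[N]$. Let $T=|J(I,K)|=\sum_{i\in K}\one[i\in I]$ and $\Psi=aT+cT(T-1)$. The probability $\PP[G,\ i\in I\mid y]$ is at most $\pi_i(y)$, and it vanishes if $\pi_i(y)>2e^{\epsilon_1}/k$. Hence
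\[
\E[\one_GT\mid y]\le\frac{2e^{\epsilon_1}|K|}k.
\]
If $c>0$, the Cauchy--Schwarz inequality over at most $|K|^2$ pairs gives
\[
\E[T(T-1)\mid y]=\sum_{i\ne i'\in K}\pi_{ii'}(y)\le|K|\,F(y)\le\frac{\tau n|K|}k.
\]
Together these yield $\E[\one_G\Psi\mid y]\le\lambda|K|/2$, and so $\E[\Psi\mid G,y]\le\lambda|K|$. We now use the definition of $G$, Bayes' rule and Jensen's inequality, in that order:
\begin{align*}
w_{X,K}(y)&\ge\E_I\big[\one_G\,e^{-\Psi}\,p_{X_I}(y)\big]\\
&=f_X(y)\,\gamma(y)\,\E\big[e^{-\Psi}\mid G,y\big]\\
&\ge f_X(y)\,\gamma(y)\,e^{-\lambda|K|}.
\end{align*}
The conditions on $y$ do not involve $K$, so $\underline w_X(y)\ge\gamma(y)f_X(y)$.

Where $\gamma<1/2$ we have $f_X\le2(1-\gamma)f_X$. In all cases, therefore,
\[
(f_X-\underline w_X)_+\le\big(2(1-\gamma)+\one_W\big)f_X.
\]
The integral of the right side is $2\PP[G^c]+\PP[y\in W]\le7\eta\le\beta$. \qed

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

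By Lemma~\ref{lem:profile}(ii) and~\eqref{eq:tail}, Lemma~\ref{lem:amplify} applies with $a=2\rho+2\ell\le4\ell$, $c=2\rho$ and $\epsilon_1=\rho+2\sqrt{\rho\ell}$. It remains to bound $16ae^{\epsilon_1}+8cn\tau$.

Write $\ell=\ell_0+\ln n$ with $\ell_0=\ln(16/\beta)$, and put $z=\sqrt{\rho\ell_0}$. Then $\tau\le e^{4+4z}$. We have $2\sqrt{\rho\ln n}\le2+\frac\rho2\ln n$, and $n^{\rho/2}\le1+\rho\sqrt n$ by convexity in $\rho\in[0,1]$. Hence
\[
e^{\epsilon_1}\le e^{3+2z}(1+\rho\sqrt n).
\]
Using $\ln n\le\sqrt n$, we also have
\[
\rho\sqrt n\,\ell=\rho\sqrt n\ln n+z\sqrt{\rho n\ell_0}\le(1+z)(\rho n+\ell)\le e^z(\rho n+\ell).
\]
It follows that $ae^{\epsilon_1}\le8e^{3+3z}(\rho n+\ell)$, and so
\[
16ae^{\epsilon_1}+8cn\tau\le(128e^3+16e^4)\,e^{4z}(\rho n+\ell).
\]
Finally, $z\le\sqrt{\ln16}+\sqrt{\rho\ln(1/\beta)}$, and $\ell\le5\ln(n/\beta)$ because $n/\beta\ge2$. Thus~\eqref{eq:main} suffices for a large enough absolute constant $C$. \qed

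\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

In both parts $20\le h\le n$ and $S=\{0,1,\dots,m\}$. Put $\theta=\min\{1,2h/n\}$. For $j\in[m]$, let $P_j$ give mass $\theta$ to $j$ and mass $1-\theta$ to $0$. Under $P_j^n$, the symbol $j$ occurs at least $h$ times with probability at least $1-2/h\ge0.9$. This is immediate if $\theta=1$ and follows from Chebyshev's inequality otherwise.

Suppose that there are disjoint output events $E_1,\dots,E_m$ with $M(P_j^n)(E_j)\ge0.8$. Let $A$ be an $\epsilon$-DP $\frac1{10}$-simulation on $N$ rows. Under $P_j^N$, more than $2\theta N$ rows are nonzero with probability at most $1/2$. Comparing with the all-zero database $\mathbf 0$ by group privacy gives
\[
0.7\le A(P_j^N)(E_j)\le0.5+e^{2\epsilon\theta N}A(\mathbf 0)(E_j).
\]
Summing over $j$ gives $m/5\le e^{2\epsilon\theta N}$, and therefore
\begin{equation}\label{eq:pack}
N\ge\frac{n\ln(m/5)}{4\epsilon h}.
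\end{equation}

\emph{Part (i).} Take $m=\lceil e^{B/8}\rceil$. Let $Q(x)$ be the vector of counts of the symbols $1,\dots,m$, projected onto the centered ball of radius $h$. Its sensitivity is at most $\sqrt2$, so $M(x)=\mathcal N(Q(x),\rho^{-1}I)$ is $\rho$-zCDP and $\rho h^2$-bounded. Let $E_j$ be the event that coordinate $j$ is the unique largest one. If $j$ is the only nonzero symbol and occurs at least $h$ times, then $Q(x)$ is $h$ times the $j$th basis vector. In that case $E_j$ fails with probability at most $(m-1)e^{-\rho h^2/4}\le e^{-B/8}<0.1$. Thus~\eqref{eq:pack} applies. Since $\ln(m/5)\ge B/10$ and $B/h=\sqrt{\rho B}$, the claim follows.

\emph{Part (ii).} The stability-based histogram adds Laplace noise of scale $2$ to each positive count and discards noisy counts below $1+2\ln(2/\delta)$. It is $(1,\delta)$-DP~\cite[Theorem 3.5]{Vadhan}. Let $M$ report the nonzero symbol with the largest surviving count, or $0$ if there is none. A count of at least $h$ survives with probability above $0.9$, so~\eqref{eq:pack} applies with $E_j=\{j\}$. \qed

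\section{Proof of Proposition~\ref{prop:factors}}\label{app:factors}

\emph{Part (i).} Let $M(x)$ output $(i,b)$, where $i$ is uniform on $[n]$ and the bit $b$ equals $x_i$ with probability $0.9$. Its density with respect to the uniform measure is at most $2$, so $M$ is $(\ln2)$-bounded. Put $t=\ln9$ and $u=\alpha-1$. For adjacent databases,
\[
e^{uD_\alpha}\le1+\frac{e^{ut}-1}n.
\]
If $e^{ut}\le\sqrt n$, then $e^{ut}-1\le ut\sqrt n$, so $D_\alpha\le t/\sqrt n\le10/\ln n$. Otherwise $\alpha>(\ln n)/(2t)$, so $D_\alpha\le t\le2t^2\alpha/\ln n\le10\alpha/\ln n$. Thus $M$ is $(10/\ln n)$-zCDP.

Now let $x$ be uniform, and let $(i,b)$ be the output of any $1$-DP mechanism. Pairing each database with the one whose $i$th bit is flipped gives $\PP[b=x_i]\le e\,\PP[b\ne x_i]$. Hence $\PP[b=x_i]\le e/(1+e)<0.8$, and the mechanism is not $\frac1{10}$-close to $M$.

\emph{Part (ii).} Let $\theta=1/\max\{1,2\epsilon N\}$, let $P$ be Bernoulli with mean $\theta$, and let $E=[z_\beta/\sqrt{2\rho},\infty)$. Then $M(0)(E)=\beta$. On $E$, the likelihood ratio of $M(1)$ to $M(0)$ is at least $\Lambda=\exp(\sqrt{2\rho}\,z_\beta-\rho)$, so $M(P)(E)\ge\theta\Lambda\beta$. For an $\epsilon$-DP $\beta$-simulation $A$, group privacy and $e^\epsilon-1\le2\epsilon$ give
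\[
\theta\Lambda\beta-\beta\le A(P^N)(E)\le\big(1+\theta(e^\epsilon-1)\big)^NA(\mathbf 0)(E)\le2e\beta.
\]
Hence $\theta\Lambda\le2e+1<7$. \qed

\section{Proof of Proposition~\ref{prop:answer}}\label{app:answer}

Write $A_s$ for the output distribution when $Q(x)=s$. Any $s,s'$ of norm $n-1$ with $\|s-s'\|_2\le2$ are the answers on two adjacent databases: take the first row to be $\pm(s-s')/2$ and every other row to be $(s+s')/(2n-2)$. Hence $A_s\le e^\epsilon A_{s'}$ for such pairs. Group privacy also gives $A_s\le e^{\epsilon n}A_0$.

Define $r(s,y)$ as the upper limit of $A_s(U)/A_0(U)$ along the dyadic cubes $U$ shrinking to $y$, with $0/0=0$. By martingale convergence, $r(s,\cdot)$ is a density of $A_s$ with respect to $A_0$. By construction, $r(s,y)\le e^\epsilon r(s',y)$ for every $y$ and every pair $s,s'$ as above.

Draw $s$ uniformly from the sphere of radius $n-1$, and draw $y\sim A_s$. Let $\xi=\langle s,y\rangle/\|y\|_2$, with $\xi=0$ if $y=0$. A fixed coordinate of a uniform unit vector in $\R^m$ exceeds $t$ with probability at most $e^{-mt^2/2}$~\cite[Lemma 2.2]{Ball}. Therefore
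\[
\PP[\xi>1]\le e^{\epsilon n}e^{-m/(2(n-1)^2)}\le e^{-3}<0.1.
\]
For fixed $y\ne0$, reflection in the hyperplane orthogonal to $y$ preserves the uniform measure on the sphere. It changes the sign of $\xi$ and moves $s$ by $2|\xi|$. The pointwise inequality for $r$ thus gives
\[
\PP[0<\xi\le1]\le e^\epsilon\,\PP[-1\le\xi<0].
\]
Combining the two displays yields $1\le0.1+(1+e^\epsilon)\PP[\xi\le0]$. The claimed bound holds on average over $s$, and hence for some $s$. \qed

\end{document}
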